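# Conflict Arity and the Limits of r-Wise Monotone Orthant-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-root approximates real-valued, orthant-submodular, $r$-wise monotone objectives on $p$-systems with coefficient $R(p,r)=\Theta(1/(p+\sqrt{pr}))$. We determine how far this coefficient can be improved when the objective is a monotone reward, given by a value oracle, minus explicit conflict penalties on at most $d$ elements each. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time coefficient is
$$\Theta\Big(R(p,r)\sqrt{1+\ln(1+r/p)/d}\Big),$$
with absolute constants, for every number of labels $k\ge r\ge2$. Thus conflicts of logarithmic arity make Random-root optimal up to a constant, whereas fixed arity permits an unbounded improvement. For pairwise conflicts under a matroid, we attain $(1-o(1))\sqrt{\mathrm e\ln r/r}$ as $r\to\infty$. Under the Unique Games Conjecture, this leading constant is optimal even without a constraint.

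## 1 Introduction

Assigning examples to experts earns coverage and incurs penalties for incompatible assignments. Anonymous (2026) models this task by a submodular reward and an explicit conflict graph. Heavier penalties make label marginals more negative, and the order $r$ of $r$-wise monotonicity limits how negative they can be.

That paper's Random-root algorithm attains
$$R(p,r)=\frac{2}{p+1+\sqrt{(p-1)^2+4pr}}$$
for orthant-submodular objectives on $p$-systems. Its continuous algorithm improves the matroid coefficient by a constant factor and remains of order $r^{-1/2}$. Both use only value queries. This leaves open whether the square-root loss is necessary when the conflicts are known, as they are in the motivating model. A function hidden inside an oracle cannot answer that question.

We show that the answer depends on the conflict arity $d$. Up to absolute constants, Random-root can be improved by the factor $\sqrt{1+\ln(1+r/p)/d}$, and any further improvement is NP-hard (Theorem 2.1). For conflict graphs under a matroid, we also identify the leading constant as $r\to\infty$, assuming the Unique Games Conjecture (Theorem 2.2). As in the theorems of Anonymous (2026), objectives may take negative values, and our hard instances do.

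**Table 1:** Coefficients for real-valued, orthant-submodular, $r$-wise monotone objectives. Optimality assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Result | Objective / constraint | Coefficient | Optimality |
|---|---|---|---|
| Random-root | oracle / $p$-system | $R(p,r)$ | |
| Continuous refinement | oracle / matroid | $\Theta(r^{-1/2})$ | |
| Theorem 2.1 | arity $d$ / $p$-system | $\Theta\big(R(p,r)\sqrt{1+\ln(1+r/p)/d}\big)$ | up to a constant |
| Theorem 2.2 | arity 2 / matroid | $(1-o(1))\sqrt{\mathrm e\ln r/r}$ | up to $1+o(1)$, under UGC |

**Related work.** Ward and Živný (2016) introduced $r$-wise monotonicity. Without constraints, they obtained $1/(1+r)$, and $1/(1+\sqrt{k/2})$ when $r=k$. For nonnegative objectives with $r=2$, Aggarwal (2026) and Wang et al. (2026) improved the matroid coefficient, the latter to $0.48$. The oracle lower bounds of Iwata et al. (2016) and Chen (2026) use monotone functions and do not decrease with $r$. Du (2026) studies explicit DR-submodular polynomials.

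Our reduction starts from the $q$-coloring test of Khot et al. (2007) and its analysis by Dinur et al. (2009). Hiding a large feasible set in a $p$-system follows an idea of Badanidiyuru and Vondrák (2014). Gaussian threshold rounding comes from Karger et al. (1998). The closest analogue of our logarithmic gain is bounded-degree independent set (Halperin, 2002; Austrin et al., 2011; Bhangale and Khot, 2022). We also use sampled greedy (Feldman et al., 2017) and the reduction from a linear comparison to online optimization (Pedramfar and Aggarwal, 2024; Aggarwal, 2026).

**Technical overview.** By $r$-wise monotonicity, a penalty $\lambda$ on one label forces a gain of about $\lambda/r$ on others. A hard instance must balance this compensation against the value of a sparse labeling that avoids conflicts. Hiding the optimum from a semidefinite program requires logarithmically many candidates for each optimal choice, which raises the compensation. A conflict on $d$ elements lets one payment cover $d-1$ competitors.

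The algorithm exploits the same balance. A Gaussian filter reduces the conflicts of a sampled greedy solution. We charge the remaining conflicts to a *reserve* at each element, and show that greedy labeling collects this reserve.

## 2 Problem formulation and main results

Let $|V|=n$ and $\Omega=\{0,\dots,k\}^V$, where label $0$ means inactive. We identify a labeling $s$ with its set of active pairs $u=(e,j)$, write $\bar s$ for its support, and put $\Delta_uf(s)=f(s+u)-f(s)$ for $e\notin\bar s$. A function is *orthant submodular* (OSM) if these marginals do not increase when $s$ is extended. It is *$r$-wise monotone* if any $r$ label marginals of an inactive element have nonnegative sum. Both conditions are imposed on all of $\Omega$.

At most $r-1$ marginals of an element are then negative. Completing them to a set of $r$ labels gives
$$\sum_j\big(-\Delta_{e,j}f(s)\big)_+\le(r-1)\max_j\Delta_{e,j}f(s).\tag{1}$$

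Supports must belong to a *$p$-system* $\mathcal I$, given by an independence oracle. This is a downward-closed family in which the maximal independent subsets of any set have sizes within a factor $p$ of each other. Fix an optimal labeling $o$, with support $O$ and value $M$. An algorithm has *coefficient* $a$ if its feasible output $\hat s$ satisfies $\mathbb Ef(\hat s)\ge aM$.

**Conflict objectives.** An objective of *arity* $d$ is an $r$-wise monotone function
$$f=C-P,\qquad P=\sum_TP_T,$$
with the following parts.

- The reward $C$ is OSM, has nonnegative marginals and $C(\mathbf 0)=0$, and is given by a value oracle.
- Each penalty $P_T$ is an explicit rational table on the labels of a set $T$ of at most $d$ elements. It vanishes when at most one element of $T$ is active, and $-P_T$ is OSM.

The marginals of $P_T$ are therefore nonnegative and nondecreasing, and $f$ is OSM. Only the total $f$ must be $r$-wise monotone. Put
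$$\Psi(p,r,d)=R(p,r)\sqrt{1+\ln(1+r/p)/d},$$
and note that $\max\{p,\sqrt{pr}\}\le1/R(p,r)\le p+\sqrt{pr}$.

**Theorem 2.1 (Arity threshold).** *There are absolute constants $c_1,c_2>0$ such that the following hold for objectives of arity $d$ on $p$-systems, for all integers $k\ge r\ge2$ and $d\ge2$ and all rational $p\ge1$.*

*(a) A randomized polynomial-time algorithm has coefficient $c_1\Psi(p,r,d)$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm has coefficient $c_2\Psi(p,r,d)$. This holds for fixed $p,r,k,d$, a linear reward and an explicit polynomial-time independence test.*

**Theorem 2.2 (Pairwise constant).** *For every $\tau>0$, all sufficiently large $r$ and all $k\ge r$, the following hold for objectives of arity two.*

*(a) Under a matroid, a randomized polynomial-time algorithm has coefficient $(1-\tau)\sqrt{\mathrm e\ln r/r}$.*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Even with a linear reward and no constraint, no such algorithm has coefficient $(2+\tau)\sqrt{\mathrm e\ln r/r}$. Under the Unique Games Conjecture, $2+\tau$ can be replaced by $1+\tau$.*

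A proof of the Unique Games Conjecture has been announced (OpenAI, 2026). We keep it as a stated hypothesis in the one place that needs it. Sections 3–4 prove the lower bounds, and Sections 5–6 give the algorithms.

**Examples.** In the allocation model of Anonymous (2026), multiply the within-expert penalty by $r/2$. Let $S_j$ be the examples assigned to expert $j$. The graph term then has marginal proportional to $w(e,V)-r\,w(e,S_j)$, where $w$ denotes conflict weight. Any $r$ of these marginals have nonnegative sum, so the objective has arity two.

More generally, our results cover every normalized $r$-wise monotone sum of explicit OSM tables on $d$ elements. Move the linear parts into $C$ and raise negative linear coefficients to zero. The affected pairs can be deleted from any solution without loss.

## 3 A coloring gap with pair and triple estimates

A *unique game* is an explicit distribution of constraints $(a,w,\varphi)$, where $a$ is a left vertex, $w$ is a right vertex and $\varphi$ permutes $[L]$. An assignment $\iota$ satisfies the constraint if $\varphi(\iota(a))=\iota(w)$. Let $\mathrm{UG}(\chi)$ be the statement that, for every $\zeta>0$ and some $L$, it is NP-hard to distinguish two cases:

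- some assignment satisfies all constraints at a set of left vertices of probability at least $\chi-\zeta$;
- every assignment satisfies a random constraint with probability at most $\zeta$.

Bhangale and Khot (2022) prove $\mathrm{UG}(1/2)$. The Unique Games Conjecture implies $\mathrm{UG}(1)$ (Khot and Regev, 2008).

Fix an integer $q\ge7$ and put $\eta=2/(q-2)$. Let $y^1,\dots,y^q\in\mathbb Z_q^L$ have independent columns $(y^1_l,\dots,y^q_l)$, each a uniform permutation of $\mathbb Z_q$. The usual analysis of this test bounds pairs from below. For larger conflicts, we also need to bound triples from above.

**Lemma 3.1 (Triples).** *If $F:\mathbb Z_q^L\to[0,1]$ has mean $z$, then $\mathbb E\,F(y^1)F(y^2)F(y^3)\le z^{3-6\eta}$.*

*Proof.* We use the duality between entropy subadditivity and product inequalities (Carlen and Cordero-Erausquin, 2009). Put $\psi(a)=a\ln a-a+1$. For $a,a'\ge0$,
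$$(a-1)(a'-1)\ge-2\psi(a)-2\psi(a').\tag{2}$$
It suffices to check this for $a\ge1$ and $a'=1-h$ with $h\in[0,1]$. Fenchel's inequality gives $(a-1)h\le\psi(a)+\mathrm e^h-1-h\le\psi(a)+h^2$, and $h^2\le2\psi(1-h)$.

Let $\nu^0$ be uniform on ordered triples of distinct symbols, and let $\nu$ be any law on these triples. Write $a_i$ for the density of its $i$th marginal with respect to the uniform law on $\mathbb Z_q$. Put $E_i=\mathbb E\psi(a_i)$, the relative entropy of that marginal.

Average the $\nu^0$-conditional law of symbol $i$ over earlier symbols drawn from $\nu$. The result has density $1-\sum_{h<i}(a_h-1)/(q-i+1)$. The chain rule, joint convexity of relative entropy and $\ln x\le x-1$ therefore give
$$\mathrm{KL}(\nu\|\nu^0)\ge\sum_iE_i+\sum_{h<i}\frac{\mathbb E(a_h-1)(a_i-1)}{q-i+1}\ge(1-2\eta)\sum_iE_i,$$
where the last step uses (2).

Put $\alpha=1/(1-2\eta)$. For $L=1$ and positive functions $F_i$, the Gibbs variational formula yields
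$$\ln\mathbb E\prod_iF_i(y^i)=\max_\nu\Big\{\sum_i\mathbb E_\nu\ln F_i(y^i)-\mathrm{KL}(\nu\|\nu^0)\Big\}\le\sum_i\ln\|F_i\|_\alpha.$$
Continuity extends the product inequality to nonnegative functions. Applying it one column at a time extends it to every $L$. Finally, $\|F\|_\alpha\le z^{1/\alpha}$. ∎

**Proposition 3.2 (Coloring gap).** *Assume $\mathrm{UG}(\chi)$ and fix $q\ge7$ and $\varepsilon>0$. From a SAT formula one can construct in polynomial time a set $W$, partitioned into clouds of size $q$, and a distribution of tuples $(w,v_1,\dots,v_q)$ with $v_i\in W$. Given $w$, the $v_i$ are exchangeable. Their common marginal $\mu$ is constant on each cloud. Moreover:*

*(i) If the formula is satisfiable, a union of clouds of measure at least $\chi-\varepsilon$ can be $q$-colored so that each of these clouds contains every color and no two positions of a tuple have the same color.*

*(ii) Otherwise, for every $F:W\to[0,1]$ and all $w$ outside an exceptional event of probability at most $\varepsilon$, the mean $z_w=\mathbb E[F(v_1)\mid w]$ satisfies*
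$$\mathbb E[F(v_1)F(v_2)\mid w]\ge z_w^{2+\eta}-\varepsilon,\qquad\mathbb E[F(v_1)F(v_2)F(v_3)\mid w]\le z_w^{3-6\eta}.\tag{3}$$

*Proof.* Take a unique game with $\zeta\le\varepsilon$ to be fixed below. Let $W$ consist of the pairs $(a,y)$ with $a$ a left vertex and $y\in\mathbb Z_q^L$. The clouds are the sets $\{(a,y+c\mathbf 1):c\in\mathbb Z_q\}$. Draw $w$, then $q$ independent constraints $(a_i,w,\varphi_i)$ at $w$, and put $v_i=(a_i,y^i\circ\varphi_i)$.

For (i), give $(a,y)$ the color $y_{\iota(a)}$ whenever all constraints at $a$ are satisfied. A colored $v_i$ receives $y^i_{\iota(w)}$, and these symbols are distinct.

For (ii), put $F_w(y)=\mathbb E[F(a,y\circ\varphi)\mid w]$. The moments in (3) are those of $F_w(y^1),F_w(y^2),F_w(y^3)$, so Lemma 3.1 gives the triple bound.

The operator that replaces a symbol by a uniformly random different symbol has nontrivial eigenvalues $-\varrho$, where $\varrho=1/(q-1)$. Theorem 3.1 of Dinur et al. (2009) provides $n_0,\tau_0>0$, independent of $L$, with the following property. If all degree-$n_0$ influences of $F_w$ are below $\tau_0$, then $\mathbb EF_w(y^1)F_w(y^2)\ge\Gamma-\varepsilon$. Here $\Gamma$ is the probability that two $\varrho$-correlated standard Gaussians lie in opposite half-lines of measure $z_w$ each.

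For such Gaussians $\xi,\xi'$ and nonnegative $g,h$, reverse hypercontractivity gives $\mathbb E\,g(\xi)h(\xi')\ge\|g\|_{1-\varrho}\|h\|_{1-\varrho}$ (Borell, 1982). Hence $\Gamma\ge z_w^{2/(1-\varrho)}=z_w^{2+\eta}$.

Call $w$ exceptional if some coordinate $\iota(w)$ has degree-$n_0$ influence at least $\tau_0$ on $F_w$. These influences are convex and at most one. Thus, for a random constraint at such a $w$, coordinate $\varphi^{-1}(\iota(w))$ has influence at least $\tau_0/2$ on $F(a,\cdot)$ with probability at least $\tau_0/2$. Each $a$ has at most $2n_0/\tau_0$ such coordinates. Choosing $\iota(a)$ uniformly among them satisfies an expected fraction at least $\Pr[w\text{ exceptional}]\,\tau_0^2/(4n_0)$ of the constraints. Take $\zeta\le\varepsilon\tau_0^2/(4n_0)$. ∎

## 4 Lower bounds across arities

The constructions use the ground set $V=W\times[N]$, with $N$ large, and give $(v,i)$ the mass $m(v,i)=\mu(v)/N$. For $d\le q$, draw
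$$T=\{(v_1,i_1),\dots,(v_d,i_d)\}$$
with uniformly random distinct indices. Each element $e$ lies in $T$ with probability $d\,m(e)$. Making the indices independent changes their law by at most $d^2/N$ in total variation.

It suffices to bound the ratio between the optima for unsatisfiable and satisfiable formulas. An output never exceeds the optimum, so an algorithm with a larger coefficient distinguishes the cases with constant probability.

### 4.1 Pairwise conflicts

*Proof of Theorem 2.2(b).* Put
$$q=\lceil\ln r\rceil,\qquad\lambda=\lceil\sqrt{\mathrm er\ln r}\rceil,\qquad c=\lambda/(r-q).$$
Call labels $1,\dots,q$ *heavy* and the others *light*. With $d=2$, let $f=\mathbb Ef_T$, where
$$2f_T(s)=\#\{e\in T:s_e\text{ heavy}\}-\lambda\,\mathbf 1[T\text{ has two equal heavy labels}]+c\,\mathbf 1[T\text{ has a light label}].$$
This is a linear reward minus penalties for two equal heavy labels and for two light labels.

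A marginal of $2f_T$ can be negative only when the other element is heavy. In that case one label has marginal $1-\lambda$, the other heavy labels have marginal $1$, and the light labels have marginal $c$. Any $r$ labels include at least $r-q$ light ones, so $f$ is $r$-wise monotone.

For a satisfiable formula, using the colors as heavy labels gives value at least $\chi-\varepsilon$.

For an unsatisfiable formula, the light term contributes at most $c/2$. Fix a heavy label $j$, and apply (3) to the fraction $F(v)$ of the copies of $v$ labeled $j$. This label contributes at most
$$\max_{z\ge0}\big(z-\tfrac\lambda2z^{2+\eta}\big)+(1+\lambda)\varepsilon+2\lambda/N.$$
The maximizer satisfies $z^{1+\eta}=2/(\lambda(2+\eta))\le1/\lambda$, and the maximum equals $z(1+\eta)/(2+\eta)$. Since $1+\eta=q/(q-2)$, small $\varepsilon$ and large $N$ give
$$\max f\le\frac{q^2}{2(q-2)}\,\frac{\lambda^{2/q}}{\lambda}+\frac{\lambda}{2(r-q)}+\frac1r.$$
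As $r\to\infty$, we have $\lambda^{2/q}\to\mathrm e$. Each of the first two terms is therefore $(\frac12+o(1))\sqrt{\mathrm e\ln r/r}$. Taking $\chi=1/2$ and $\chi=1$ proves the two claims. ∎

### 4.2 General arity and p-systems

*Proof of Theorem 2.1(b).* The 2-to-2 Games Theorem implies that, for every $\zeta>0$, it is NP-hard to distinguish graphs with a stable set of relative size $1/4$ from graphs with none of relative size $\zeta$ (Khot et al., 2017; 2023). Apply this reduction to the same formula, with $\zeta\le1/p$, to obtain a graph $G$ on $[N]$. Taking disjoint copies makes $N$ as large as needed. Put $\vartheta=\lceil N/p\rceil/N\in[1/p,2/p]$ and
$$\mathcal J=\{I\subseteq[N]:|I|\le\vartheta N\text{ or }I\text{ is stable in }G\}.$$
Inside any set with more than $\vartheta N$ elements, maximal members of $\mathcal J$ have size between $\vartheta N$ and $N$. Hence $\mathcal J$ is a $p$-system. For an unsatisfiable formula, all its members have size at most $\vartheta N$.

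If $p>r$, the objective $|\bar s|$ on $\mathcal J$ already gives ratio at most $8/p=O(\Psi)$. Assume now that $\Lambda=r/p\ge1$, and set
$$q=\lceil100(d+\ln\Lambda)\rceil,\qquad z_0=(dq\Lambda)^{-1/2},\qquad\lambda=\lceil8p/(dz_0)\rceil.$$
These parameters satisfy
$$dz_0\le\tfrac1{10},\qquad z_0^{6\eta}\ge\tfrac12,\qquad\frac{\lambda}{(r-1)q}\le18z_0.\tag{4}$$
The second inequality follows from $6\ln(dq\Lambda)\le12\ln q+6\ln\Lambda<(q-2)\ln2$. The third uses $\lambda\le9p/(dz_0)$ and $r-1\ge r/2$. Apply Proposition 3.2 with $\chi=1/2$ and $\varepsilon=z_0^2/10$.

*The instance.* A support is feasible if, within each cloud, it uses every index at most once and its set of indices belongs to $\mathcal J$. This family arises from $\mathcal J$ by adding parallel elements and taking a direct sum. Both operations preserve $p$-systems.

Let $S_1$ be the set of elements labeled $1$, put $n_T=|T\cap S_1|$, and define
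$$f(s)=m(S_1)+\frac{\lambda}{r-1}\,m(\bar s\setminus S_1)-\frac\lambda d\,\mathbb E(n_T-1)_+.$$
Label $1$ has marginal at least $(1-\lambda)m(e)$, and every other label has marginal $\lambda m(e)/(r-1)$. Thus $f$ is $r$-wise monotone. Convexity of $(n_T-1)_+$ in $n_T$ makes $f$ an objective of arity $d$.

*Satisfiable formulas.* Fix one color and a stable set $I$ of size at least $N/4$. Give label $1$ to $(v,i)$ whenever $v$ has this color and $i\in I$. This labeling is feasible, pays no penalty, and has value at least $1/(12q)$.

*Unsatisfiable formulas.* A feasible labeling uses at most $\vartheta N$ of the $qN$ elements over each cloud. Its mass is at most $\vartheta/q$, so labels other than $1$ earn at most $18\vartheta z_0$ by (4). Also, the fraction of the copies of $v$ labeled $1$ can be written as $\vartheta F(v)$ with $F(v)\in[0,1]$.

Make the indices independent, counting $n_T$ by positions. This changes $f$ by at most $\lambda d^2/N$. Given the tuple, $n_T$ is now a sum of independent Bernoulli variables with means $\vartheta F(v_i)$.

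Condition on a nonexceptional $w$ with $z=z_w\ge z_0$. Keep each success independently with probability $z_0/z$, and let $n'$ count those kept. Every integer $n'\ge0$ satisfies $(n'-1)_+\ge\binom{n'}2-\binom{n'}3$. By (3) and (4),
$$\mathbb E(n'-1)_+\ge\binom d2\vartheta^2\big(z_0^{2+\eta}-\varepsilon\big)-\binom d3\vartheta^3z_0^{3-6\eta}\ge\binom d2\vartheta^2z_0^2\Big(\frac34-\frac{2dz_0}3\Big)\ge\frac{d^2\vartheta^2z_0^2}8.$$
On the other hand, $(n'-1)_+$ is at most the number of kept successes other than the first original success. Hence $\mathbb E(n'-1)_+\le(z_0/z)\,\mathbb E(n_T-1)_+$. The conditional penalty is therefore at least
$$\frac\lambda d\cdot\frac z{z_0}\cdot\frac{d^2\vartheta^2z_0^2}8\ge p\vartheta^2z\ge\vartheta z.$$
It cancels the contribution of this $w$ to $m(S_1)=\vartheta\,\mathbb Ez_w$. The remaining $w$ contribute at most $\vartheta(z_0+\varepsilon)$.

For large $N$, every feasible labeling thus has value at most $20\vartheta z_0$. The ratio of the two optima is at most
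$$\frac{480qz_0}{p}=480\sqrt{\frac{q}{dpr}}=O(\Psi(p,r,d)).\qquad∎$$

## 5 Gaussian filtering on p-systems

Delete infeasible singletons and put $D=\max_uf(u)$. Then $D\le M\le nD$, so we may assume $D>0$. Marginals of $C$ lie in $[0,D]$. By (1), marginals of $P$ lie in $[0,rD]$.

For pairs $u,v$ of distinct elements, let $A_{uv}=P(u+v)$. Write $A\cdot Y=\sum_{\{u,v\}}A_{uv}Y_{uv}$, summed over such pairs. We use the convex set
$$\mathcal Q=\Big\{(x,Y):\ Y\ge0,\quad Y_{uu}=x_u,\quad Y-xx^{\mathsf T}\text{ positive semidefinite},\quad\theta_e:=\sum_jx_{ej}\le1\Big\}.$$
It contains $o^*=(\mathbf 1_o,\mathbf 1_o\mathbf 1_o^{\mathsf T})$. It has no support constraint, because the rounding enforces feasibility.

Fix $0<\varepsilon<1/2$, $0<\sigma\le\varepsilon/(d(p+1))$ and $t\ge1$. Put
$$\gamma=\Pr[N(0,1)\ge t],\qquad\delta=\sigma\gamma,\qquad\ell=(1-\varepsilon)t^2,\qquad K=2\mathrm e\ell.$$
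An element $e$ is *addable* to $S$ if $e\notin\bar S$ and $\bar S+e\in\mathcal I$.

**Algorithm 1: Filtered greedy at $(x,Y)\in\mathcal Q$**

1. Start with $S=\mathbf 0$ and $g=0$.
2. While an addable element has an unexamined pair, examine such a pair $u$ with largest $\Delta_uC(S)$. Set $g_u=\Delta_uC(S)$, and add $u$ to $S$ if an independent coin of bias $\sigma x_u$ succeeds.
3. Independently draw standard Gaussians $\xi_u$, for $x_u>0$, with correlations $(Y_{uv}-x_ux_v)/\sqrt{x_ux_v}$ for $u\ne v$.
4. Return $H=\{u\in S:\xi_u\ge t\}$.

The covariance matrix in step 3 is a diagonal rescaling of $Y-xx^{\mathsf T}$ plus $\operatorname{diag}(x)$, so it is positive semidefinite.

**Lemma 5.1 (Reward).** *We have $\mathbb EC(S)=\sigma\,\mathbb E[g\cdot x]$ and $\mathbb EC(H)\ge\gamma\,\mathbb EC(S)$. On every execution,*
$$g\cdot\mathbf 1_o\ge C(o)-(p+1)C(S).$$

*Proof.* Telescoping gives $C(S)=\sum_{u\in S}g_u$, and $g_u$ does not depend on the coin of $u$. This proves the identity. OSM gives $C(H)\ge\sum_{u\in H}g_u$, which proves the second claim.

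For the last claim, we use the support charging of Fisher et al. (1978), in the deadline form of Anonymous (2026). Let $S_i$ be the labeling after $i$ insertions, and let $M_i$ be the gain of insertion $i$. These gains are nonincreasing.

For an examined $u\in o$, let $S^u$ be the labeling at which it was examined. For an unexamined $u\in o$, let its deadline $i$ be the insertion after which its element first ceases to be addable, and put $S^u=S_{i-1}$. Then $\Delta_uC(S^u)\le M_i$.

The elements with deadline at most $i$ form an independent set $O_i$, and $\bar S_i$ is maximal independent in $\bar S_i\cup O_i$. Hence $|O_i|\le pi$. Summation by parts bounds the sum of $\Delta_uC(S^u)$ over unexamined $u\in o$ by $p\sum_iM_i=pC(S)$.

Now transform $o$ into $S$ by following the execution and deleting each $u\in o$ when the current labeling is $S^u$. That deletion precedes any insertion at the same element. It loses at most $\Delta_uC(S^u)$ by OSM, while insertions lose nothing. Thus $C(o)-C(S)\le g\cdot\mathbf 1_o+pC(S)$. ∎

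**Reserves.** Put $\pi_{ej}=x_{ej}/\theta_e$, taking the uniform distribution if $\theta_e=0$. Let $\omega_u=\min\{1,K\pi_u\}$, so that $\pi_u\le\omega_u\le K\pi_u$. Draw a full labeling $X$ with independent label distributions $\pi_e$, and an independent uniform order of $V$. Write $X_{>e}$ for the restriction of $X$ to the elements after $e$. Define
$$b_{e,T}=\frac1r\,\mathbb E\sum_j\omega_{ej}\Delta_{e,j}P_T(X_{>e}),\qquad b_e=\sum_Tb_{e,T}.$$
The reserves $b_e\in[0,kD]$ can be computed directly from the tables.

**Lemma 5.2 (Conflicts).** *Algorithm 1 satisfies*
$$\mathbb EP(H)\le\frac{(1-\varepsilon)\delta}{d}A\cdot Y+\kappa\,\theta\cdot b,\qquad\kappa:=\frac{(d-1)r\delta^2}{\mathrm e\ell}+2d^2(d-2)r\sigma^2\delta.$$

*Proof.* Since penalties are nonnegative, $\mathbb EP_T(H)\le\sum_sP_T(s)\Pr[s\subseteq H]$, where $s$ ranges over labelings supported in $T$. Drawing all coins in advance shows that
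$$\Pr[s\subseteq H]\le\Pr[\xi_u\ge t\text{ for all }u\in s]\prod_{u\in s}\sigma x_u.$$
We split the sum into three parts.

*Two pairs with $Y_{uv}\ge\varepsilon x_ux_v$.* The probability is at most $\sigma\delta Y_{uv}/\varepsilon\le(1-\varepsilon)\delta Y_{uv}/d$. This gives the first term of the bound.

*Two pairs with $Y_{uv}<\varepsilon x_ux_v$.* Put $y=\sqrt{x_ux_v}$. The correlation is $-\varrho$ with $\varrho\ge(1-\varepsilon)y$. Write $\xi_v=-\varrho\xi_u+\sqrt{1-\varrho^2}\,\xi'$ with $\xi'$ an independent standard Gaussian. If $\xi_u,\xi_v\ge t$, then $\xi'\ge(1+\varrho)t$. Translating the Gaussian density gives $\Pr[\xi'\ge t+\varrho t]\le\gamma\mathrm e^{-\varrho t^2}$. Therefore
$$\Pr[u,v\in H]\le\delta^2y^2\mathrm e^{-\ell y}.\tag{5}$$

Let $e,e'$ be the elements of $u,v$. The marginal $\Delta_uP_T(X_{>e})$ is at least $P_T(u+v')$ for each of the at most $d-1$ pairs $v'\in X_{>e}$ whose element lies in $T$. Averaging these bounds and using $\Pr[v\in X_{>e}]=\pi_v/2$ gives
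$$\theta\cdot b\ge\frac1{2(d-1)r}\sum_{\{u,v\}}A_{uv}\big(\theta_e\omega_u\pi_v+\theta_{e'}\omega_v\pi_u\big).$$
If $\omega_u=\omega_v=1$, the bracket is at least $2y$ by the arithmetic–geometric mean inequality. Otherwise, one of its terms is at least $Ky^2$. Since $y\mathrm e^{-\ell y}\le1/(\mathrm e\ell)=2/K$, the bracket is at least $Ky^2\mathrm e^{-\ell y}$ in both cases. By (5), this part costs at most $2(d-1)r\delta^2\,\theta\cdot b/K$, which is the first term of $\kappa\,\theta\cdot b$.

*Three or more pairs.* Bound the Gaussian probability by $\gamma$, and use $P_T(s)\le\sum_{u\in s}\Delta_uP_T(s-u)$. Fix $u$ and the support of $s-u$, and sum over the labels of $s-u$ using $x_v\le\pi_v$. Because penalty marginals are nondecreasing, this part costs at most
$$\delta\sum_{i\ge2}\binom{d-1}{i}\sigma^i\cdot\sum_{e,j}x_{ej}\,\mathbb E\Delta_{e,j}P(X|_{V-e}).$$
The first sum is at most $\binom{d-1}2\sigma^2(1+\sigma)^d\le2d(d-2)\sigma^2$. The second is at most $dr\,\theta\cdot b$, since $x_{ej}\le\theta_e\omega_{ej}$ and $e$ comes first in each $T\ni e$ with probability at least $1/d$. ∎

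## 6 Reserve collection and approximation guarantees

For a labeling $H$, put $b^H_e=\sum_{T:\,T\cap\bar H=\varnothing}b_{e,T}$. Given $B\subseteq V\setminus\bar H$, the procedure $\mathrm{Complete}(H,B)$ extends $H$ as follows. It visits $B$ in a fresh uniform order and gives each element a label with largest current $f$-marginal.

**Lemma 6.1 (Collection).** *For fixed $x$, $H$ and $B$ with $\bar H\cup B\in\mathcal I$,*
$$\mathbb Ef(\mathrm{Complete}(H,B))\ge f(H)+(1-\varepsilon)b^H(B)-\frac{dK^2}{\varepsilon r}M.$$

*Proof.* Generate the visiting order from a uniform order of $V$. Let $Z_e$ be $X_{>e}$ with the elements of $\bar H$ removed. The labeling $s$ present when $e$ is visited has support disjoint from that of $Z_e$. Apply (1) at the possibly infeasible labeling $s+Z_e$, and use OSM twice:
$$r\max_j\Delta_{e,j}f(s)\ge\sum_j\big(-\Delta_{e,j}f(s+Z_e)\big)_+\ge\sum_j\omega_{ej}\big(\Delta_{e,j}P(Z_e)-\Delta_{e,j}C(Z_e)\big).$$
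Sum over $e\in B$ and take expectations. The penalty terms have a total $U\ge r\,b^H(B)$. The reward terms total at most $K\,\mathbb EC(X|_B)$, by $\omega\le K\pi$, OSM and telescoping in reverse order.

To bound this reward, let $X'$ keep each pair of $X|_B$ independently with probability $\beta=\varepsilon/(dK)$. OSM gives $\mathbb EC(X')\ge\beta\,\mathbb EC(X|_B)$.

Now telescope $P(X')$ in reverse order. A table $P_T$ contributes at $e$ only if $e$ and another element of $T$ are kept. This has probability at most $d\beta^2$, and the contribution is then at most $\Delta_{e,X_e}P_T(Z_e)$. Since $\pi\le\omega$, we obtain $\mathbb EP(X')\le d\beta^2U$.

The labeling $X'$ is feasible, so $\mathbb Ef(X')\le M$. Consequently,
$$K\,\mathbb EC(X|_B)\le KM/\beta+dK\beta U=dK^2M/\varepsilon+\varepsilon U.$$
Subtract this from $U$ and divide by $r$. ∎

It remains to find a point of $\mathcal Q$ at which these estimates compare with the optimum.

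**Proposition 6.2 (Comparison).** *If $\kappa\le1$, one can sample $(x,Y)\in\mathcal Q$, in time polynomial in the input size and $1/(\varepsilon\delta)$, so that a fresh run of Algorithm 1 satisfies*
$$\mathbb E[f(H)+\kappa\,b(O)]\ge(1-2\varepsilon)\delta M.$$

*Proof.* A run at $(x,Y)$ determines $g$ and $b$, and hence the linear function
$$\mathcal L(x',Y')=(1-\varepsilon)\delta\big(g\cdot x'-A\cdot Y'/d\big)-\kappa\sum_eb_e\sum_jx'_{ej}.$$
Since $\varepsilon\gamma\ge(p+1)\delta$, Lemmas 5.1 and 5.2 give
$$\mathbb Ef(H)\ge\mathbb E\mathcal L(x,Y)+(p+1)\delta\,\mathbb EC(S).$$

When $P_T(o)$ is telescoped, the marginal of a pair $u$ is at least $P_T(u+v)$ for every earlier pair $v$. Hence $\sum_{\{u,v\}\subseteq o}A_{uv}\le(d-1)P(o)$. With Lemma 5.1, this yields
$$\mathcal L(o^*)\ge(1-\varepsilon)\delta M-(p+1)\delta\,C(S)-\kappa\,b(O).$$
Combining the two inequalities, for every fixed $(x,Y)$,
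$$\mathbb Ef(H)+\kappa\,b(O)\ge(1-\varepsilon)\delta M-\mathbb E[\mathcal L(o^*)-\mathcal L(x,Y)].\tag{6}$$

Run projected online gradient ascent on $\mathcal Q$ for $J$ rounds, generating each round's $\mathcal L$ by Algorithm 1. For any sequence of linear functions of norm at most $G_0$, its average regret against any point of $\mathcal Q$ is $O(G_0\operatorname{diam}(\mathcal Q)/\sqrt J)$ (Zinkevich, 2003). Here $G_0\operatorname{diam}(\mathcal Q)\le\operatorname{poly}(n,k)D$. Polynomially many rounds therefore make the average regret at most $\varepsilon\delta D/2$. Apply (6) conditionally in each round and return a uniformly random iterate.

As usual for semidefinite algorithms, we compute projections and Gaussian samples to inverse-polynomial accuracy. The set $\mathcal Q$ contains a ball of inverse-polynomial radius in its affine hull, so the iterates can be kept inside it. All values above are at most $\operatorname{poly}(n,k)D$ in absolute value, so the numerical error can be made smaller than the remaining $\varepsilon\delta D/2$. ∎

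*Proof of Theorem 2.1(a).* Put $\Lambda=r/p$. If $\Lambda$ is below a sufficiently large absolute constant, or if $d>\ln\Lambda$, then $\Psi=O(R(p,r))$. Random-root suffices in these cases (Anonymous, 2026, Theorem 2.1).

Otherwise, take
$$\varepsilon=\frac14,\qquad\sigma=\frac{\Lambda^{-1/3}}p,\qquad\delta=\frac14\sqrt{\frac{\ln\Lambda}{dpr}}=\Theta(\Psi).$$
This determines $t$ through $\gamma=\frac14\Lambda^{-1/6}\sqrt{\ln\Lambda/d}$. The following estimates hold as $\Lambda\to\infty$, uniformly in $p$ and $d\le\ln\Lambda$. The conditions on $\sigma$ and $t$ are met. Since $t^2\sim2\ln(1/\gamma)$, we have $\ell\sim\frac14\ln\Lambda$. Hence
$$p\kappa\le\frac{\ln\Lambda}{16\mathrm e\ell}+O(\Lambda^{-1/6}\ln^4\Lambda)\le1,\qquad\frac{dK^2}{r\delta}=O(\Lambda^{-1/2}\ln^3\Lambda).$$

Sample $(x,Y)$ and $H$ by Proposition 6.2. Choose an independent set $B$ greedily by the weights $b_e$. The deadline argument of Lemma 5.1 gives $b(B)\ge b(O)/p\ge\kappa\,b(O)$. For $H'=\mathrm{Complete}(\mathbf 0,B)$, Lemma 6.1 then yields
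$$\mathbb Ef(H)+\tfrac43\,\mathbb Ef(H')\ge\big(\tfrac12-o(1)\big)\delta M.$$
The better of $H$ and $H'$ has expected value at least $\delta M/5$. ∎

Under a matroid, the filtered solution and the reserves can be collected together, which gives the sharp constant.

*Proof of Theorem 2.2(a).* Fix a small $\varepsilon$, and take
$$\sigma=\varepsilon/4,\qquad\delta=(1-2\varepsilon)\sqrt{\mathrm e\ln r/r}.$$
As $r\to\infty$, we have $\gamma\to0$ and $t^2\sim\ln r$. Since $d=2$, it follows that $\kappa\to(1-2\varepsilon)^2/(1-\varepsilon)$. Thus $\kappa\le(1-\varepsilon)(1-3\gamma)$ for large $r$.

Sample $(x,Y)$ and $H$ by Proposition 6.2. Let $B$ be an independent set of maximum $b^H$-weight in the contraction by $\bar H$, and return $\hat s=\mathrm{Complete}(H,B)$.

Condition on $(x,Y)$ and $S$. By matroid augmentation, every $O'\subseteq O$ has a set $S'\subseteq\bar S\setminus O'$ such that $O'\cup S'$ is independent and $|\bar S\setminus S'|\le|O'|$. Each element of $\bar S$ lies in $\bar H$ with probability $\gamma$, so
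$$\mathbb E\big[\operatorname{rank}(O'\cup\bar H)-|\bar H|\big]\ge|O'|-\mathbb E|\bar H\setminus S'|\ge(1-\gamma)|O'|.$$
Integrate this over the level sets $O'=\{e\in O:b_e>y\}$. The maximum $b$-weight of a subset of $O\setminus\bar H$ independent in the contraction then has expectation at least $(1-\gamma)b(O)$.

Each table meets $\bar H$ with probability at most $2\gamma$, so $\mathbb E[b(O)-b^H(O)]\le2\gamma\,b(O)$. It follows that $\mathbb E\,b^H(B)\ge(1-3\gamma)b(O)$. Remove the conditioning and apply Lemma 6.1 and Proposition 6.2:
$$\mathbb Ef(\hat s)\ge\mathbb E[f(H)+\kappa\,b(O)]-\frac{2K^2}{\varepsilon r}M\ge\big((1-2\varepsilon)^2-o(1)\big)\sqrt{\frac{\mathrm e\ln r}{r}}\,M.$$
Choosing $\varepsilon<\tau/4$ completes the proof. ∎

## 7 Conclusion

For a monotone reward with explicit conflicts of arity $d$, the possible polynomial-time improvement over Random-root is $\Theta(\sqrt{1+\ln(1+r/p)/d})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For pairwise conflicts under a matroid, the threshold is asymptotically $\sqrt{\mathrm e\ln r/r}$ under the Unique Games Conjecture. These results do not determine the leading constant for $d\ge3$ or $p>1$, or the best coefficient at a small fixed order such as $r=2$.
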